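# The Limits of Ridge Optimism for the Multinomial Logit Bandit with Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multinomial logit bandit with linear utilities, a player repeatedly offers at most $K$ of $N$ items, and each item's utility is an unknown linear function of its $d$ features. Ou, Li, Zhu and Jin (2018) proposed LUMB, which adds a confidence width to a ridge estimate, and stated a regret bound of $\tilde O(dK\sqrt T)$. We determine how far this result can be improved. With the published confidence radius the bound is false: an example with $d=2$ and $K=\Theta(\log^3T)$ has regret $\Omega(T/\log^3T)$. Enlarging the radius by a factor $\sqrt K$ restores the bound, and no tuning does essentially better. At long horizons, every rule for choosing the radius, even a randomized and data-dependent one, has worst-case regret $\tilde\Omega(dK\sqrt T)$. The factor $K$ also survives a redesign of the exploration bonus: any nonnegative bonus that treats identical items alike gives regret $\Omega(\min\{T,K\sqrt T\})$.

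## 1 Introduction

A bandit player has to discover good actions while paying for every trial. In the *multinomial logit* (MNL) bandit, an action is a subset of at most $K$ items, from which a user picks one item or none. Without further structure, the optimal regret over $T$ rounds is of order $\sqrt{NT}$ up to logarithms when $K\le N/4$ [Agrawal et al., 2019; Chen and Wang, 2018]. This is too large when the catalog is large.

Ou et al. [2018] therefore assumed that utilities are linear in $d$ known features. Their algorithm, LUMB, repeats a subset until the user picks nothing, fits a ridge regression to the purchase counts, and acts optimistically. They stated the regret bound $O(dK\sqrt T\log^2T)$. The feature-free rate has no factor $K$, so one might expect a sharper analysis or a better radius to remove it.

We show that neither can. The noise in the counts varies greatly between subsets. Items of tiny utility give almost noiseless counts. In contrast, $K$ items of constant utility give counts so strongly correlated that together they measure their common level no better than one observation does. Ridge regression gives the two cases the same weight. Our results are as follows.

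- **The published bound fails.** With its published parameters, LUMB has regret $\Omega(T/\log^3T)$ on an instance where the stated bound is $O(\sqrt T\log^5T)$ (Theorem 1).
- **No bonus removes the factor $K$.** If the confidence width is replaced by any nonnegative function of the item's features, its reward and the history, the regret is $\Omega(\min\{T,K\sqrt T\})$, already for $d=2$ (Theorem 2).
- **No radius beats $dK\sqrt T$.** Our main result is a lower bound of $\tilde\Omega(dK\sqrt T)$ against every data-dependent choice of the radius (Theorem 3).
- **This rate is attained.** It suffices to multiply the published parameter $\alpha$ by $\sqrt K$ (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 define the model and the policies, Section 5 contains the analysis, and Section 6 concludes. Technical lemmas are proved in the appendix.

## 2 Related Work

Optimism around a ridge estimate is the standard approach to linear bandits [Dani et al., 2008; Abbasi-Yadkori et al., 2011], and several limits of such methods are known. Lattimore and Szepesvári [2017] show that optimism is not asymptotically instance-optimal. Hamidi and Bayati [2020] show that linear Thompson sampling can have linear regret unless its variance is inflated. Ben Yahmed et al. [2026] give a polytope on which LinUCB with a small radius locks onto a suboptimal vertex. Our Theorem 1 follows the pattern used by Banihashem et al. [2023] for under-exploring agents: the good arm starts badly, and the other arm never falls far. Theorems 2 and 3 need different arguments, because the policy may enlarge its bonus at any time.

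For combinatorial semi-bandits with linear rewards and a cardinality constraint, Takemura et al. [2021] obtain $\tilde O(d\sqrt{KT}+dK)$ for an optimistic ridge algorithm. They save a factor $\sqrt K$ by treating large widths separately, and Theorem 4 uses the same idea. Kirschner and Krause [2018] study weighted regression for bandits with unequal noise levels.

For the MNL bandit, Agrawal et al. [2019] introduced the epoch scheme and proved regret $\tilde O(\sqrt{NT}+N)$ for utilities at most one. Most later work with features takes the *logarithm* of the utility to be linear. In that model, Lee and Oh [2024] prove matching leading terms $\tilde\Theta(d\sqrt T)$ for general rewards, and Zhang et al. [2026] obtain the leading term $\tilde O(\sqrt{dT\log N})$. The device of giving each item $K$ copies appears in the lower bound of Chen et al. [2020]. None of these MNL lower bounds grows with $K$. The guarantee of LUMB is quoted as established, for example by Lee and Oh [2024], and we know of no earlier counterexample to it or matching lower bound.

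## 3 Problem Formulation

Item $i\in\{1,\dots,N\}$ has a known reward $r_i\ge0$, a known feature vector $x_i\in\mathbb R^d$, and utility $v_i=\theta^{*\top}x_i\ge0$, where $\theta^*$ is unknown. In each round the player offers a set $S$ with $|S|\le K$. The user picks $i\in S$ with probability $v_i/(1+\sum_{j\in S}v_j)$ and otherwise picks nothing. The expected reward is

$$R(S,v)=\frac{\sum_{i\in S}r_iv_i}{1+\sum_{i\in S}v_i}.$$

Let $R^*=\max_{|S|\le K}R(S,v)$. If $\overline S_t$ is offered in round $t$, the regret is

$$Reg(T)=\mathbb E\sum_{t=1}^T\big(R^*-R(\overline S_t,v)\big).$$

For every nonnegative vector $u$ and every $\rho$, we have the identity

$$\Big(1+\sum_{i\in S}u_i\Big)\big(R(S,u)-\rho\big)=\sum_{i\in S}(r_i-\rho)u_i-\rho. \tag{1}$$

We write $e_j$ for the coordinate vectors and $\|x\|_A=\sqrt{x^\top Ax}$. The constant $c>0$ and all constants hidden in $O$ and $\Omega$ are absolute.

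## 4 Algorithms

### 4.1 Estimation of the Utilities

All policies considered here use the estimator of LUMB. In epoch $l$, a set $S_l$ is offered until the user picks nothing, and $\hat v_{i,l}$ counts the purchases of item $i$. For a fixed $\lambda>0$, put

$$A_l=\lambda I+\sum_{l'\le l}\sum_{i\in S_{l'}}x_ix_i^\top,\qquad b_l=\sum_{l'\le l}\sum_{i\in S_{l'}}\hat v_{i,l'}x_i,\qquad \theta_l=A_l^{-1}b_l .$$

The *estimate* of item $i$ is $\theta_l^\top x_i$, and its *width* is $\sigma_{i,l}=\|x_i\|_{A_l^{-1}}$.

Consider any part of $S_l$ with total utility $V$. Given the past, its total count $Y$ is geometric:

$$\mathbb P(Y\ge j)=\Big(\frac V{1+V}\Big)^j\le e^{-j/(1+V)},\qquad j=0,1,2,\dots \tag{2}$$

To see this, ignore the rounds in which some other item is picked. The mean is $V$ and the variance is $V+V^2$. In particular, distinct items in the same epoch have $\operatorname{Cov}(\hat v_{i,l},\hat v_{j,l})=v_iv_j$.

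### 4.2 Construction of the Index

Before epoch $l$, the policy assigns an *index* $u_i\ge0$ to each item and offers a maximizer of $R(\cdot,u)$. Ties are broken by item number: among the maximizers of largest size, it takes the lexicographically first. We study two classes.

- A **bonus policy** may use any indices such that $u_i\ge\theta_{l-1}^\top x_i$, and $u_i=u_j$ whenever $(x_i,r_i)=(x_j,r_j)$.
- A **radius policy** uses $u_i=\max\{0,\ \theta_{l-1}^\top x_i+a_l\sigma_{i,l-1}\}$ for some $a_l>0$.

In both classes, the choices may depend on $T$, $K$, the features, the rewards, the whole history and a random seed. Every radius policy is a bonus policy. Bonus policies also include Bernstein-type bonuses and nonlinear functions of the width.

LUMB as published is the radius policy with $\lambda=1$ and $a_l=\sqrt2+\alpha$, where

$$\beta=2\log_2T,\qquad \alpha^2=\beta^2\big(\log(4T)+d\log(1+T/d)\big). \tag{3}$$

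## 5 Regret Analysis

Every instance below satisfies the assumption of Ou et al. [2018].

**Assumption 1.** $\|\theta^*\|\le1$, and $r_i\le1$ and $\|x_i\|\le1$ for all $i$.

We state the four theorems first.

**Theorem 1.** *Let $d\ge2$, $a\ge1$ and $100a^2\le K\le T$. There is an instance with $N=2K$ and unit rewards on which the policy with $\lambda=1$ and constant radius $a$ has $Reg(T)\ge T/(50K)$.*

Take $d=2$, $a=\sqrt2+\alpha$ and $K=\lceil100a^2\rceil=\Theta(\log^3T)$. The regret is then $\Omega(T/\log^3T)$. This contradicts Lemma 7 of Ou et al. [2018], and also their Theorem 1 read as a bound uniform in $K$ and $T$. It rules out every bound of the form $\mathrm{poly}(d,K)\,T^{1-\varepsilon}$ for the published parameters. It says nothing about the limit $T\to\infty$ with $K$ fixed.

**Theorem 2.** *Let $d\ge2$, $K\ge1$, $\lambda>0$ and $T\ge48\max\{K,\lambda\}$. There is an instance with $N=2K$ on which every bonus policy has*
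$$Reg(T)\ge c\min\{T,K\sqrt T\}.$$

**Theorem 3.** *Let $d\ge3$, $K\ge1$, $\lambda>0$ and $T\ge9d^3K^4$. Put $\Lambda=\log(e+dK/\lambda)$.*

*(a) There is an instance with $N=dK$ on which every radius policy has $Reg(T)\ge cK\sqrt{dT}$.*

*(b) For every radius policy there is an instance on which*
$$Reg(T)\ge c\,dK\sqrt{T/\Lambda}.$$

**Theorem 4.** *Let $T\ge2$, $\lambda=1$ and $a_l=\sqrt2+\sqrt K\alpha$, with $\alpha$ as in (3). Then $Reg(T)=O(dK\sqrt T\log^2T)$ on every instance.*

Thus, for $d\ge3$ and $T\ge9d^3K^4$, the best worst-case regret over all radius rules and all $\lambda\ge1$ is $\tilde\Theta(dK\sqrt T)$.

The losses come from the policies, since the instances themselves are not that hard. The feature-free algorithm of Agrawal et al. [2019] has regret $\tilde O(\sqrt{KT})$ on the instance of Theorem 2, and $\tilde O(\sqrt{dKT})$ on that of Theorem 3(a). At long horizons, discarding the features is therefore better by a factor $\tilde\Omega(\sqrt K)$.

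We first develop tools shared by the lower bounds, and then prove the theorems in order.

### 5.1 Analysis of Replicated Instances

All our instances consist of *types*. A type is a group of $K$ consecutively numbered items with the same feature vector and reward. If it has reward $r$ and index $u$, its *score* is $rKu/(1+Ku)$. A score is below $r$ however large the index is.

**Lemma 1.** *In each epoch, a bonus policy offers the $K$ items of a single type, and this type has the largest score.*

We may therefore draw the responses in advance, independently for each type. For a type of utility $v$, let $Y_k$ be the number of purchases in its $k$-th epoch, and let $Z_k=Y_1+\dots+Y_k$. The $Y_k$ are independent geometric variables with mean $V=Kv$. The $k$-th epoch lasts $1+Y_k$ rounds, and adds $Kxx^\top$ to $A$ and $Y_kx$ to $b$. The identities of the purchased copies are uniform and independent of everything else, so we include them in the policy's seed.

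Suppose a type has feature vector $se_j$ with $s>0$, and no other type uses coordinate $j$. After $k$ of its epochs,

$$\text{estimate}=\frac{Z_k}{Kk+\lambda/s^2},\qquad \text{width}=\frac1{\sqrt{Kk+\lambda/s^2}}. \tag{4}$$

**Lemma 2.** *For $0\le q<V$, $0<\delta\le1$ and $D>0$:*

*(a) $\mathbb P(Z_k>qk\text{ for all }k\ge1)\ge(V-q)/(1+V)$.*

*(b) $\mathbb P\big(Z_k\le(1-\delta)Vk-D\text{ for some }k\big)\le\exp\big(-2\delta D/(1+2V)\big)$.*

Both lemmas are proved in Appendix A.1.

### 5.2 Analysis of the Published Radius

Lemma 2 of Ou et al. [2018] applies a martingale inequality to the item counts one at a time. This requires each count to be centered given the earlier ones, which fails because counts in one epoch have covariance $v_iv_j$. The following example exploits that covariance.

**Proof of Theorem 1.** Let $\theta^*=0.8e_1+0.6e_2$. Type 1 has feature $e_1$ and utility $0.8$. Type 2 has feature $\frac23e_2$ and utility $0.4$. All rewards equal one, so the type with the larger index is offered. The first epoch offers type 1. Note that $K\ge100$.

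Consider two independent events.

- Type 1 has $Y_1<K/10$. By (2), this has probability at least $1-e^{-1/8.1}>0.11$.
- Type 2 has $Z_k>0.3Kk$ for all $k\ge1$. By Lemma 2(a), this has probability at least $0.1K/(1+0.4K)>0.24$.

Suppose both occur. By (4), the index of type 1 after its first epoch is below $1/10+a/\sqrt K\le1/5$. The index of type 2 is initially $2a/3>1/5$, and afterwards it exceeds $0.3Kk/(Kk+9/4)>1/5$. So type 1 is never offered again. No ties or negative indices arise.

The first epoch takes at most $0.11T$ rounds, and each later round loses

$$\frac{0.4K}{(1+0.4K)(1+0.8K)}\ge\frac1K .$$

Hence $Reg(T)\ge0.11\cdot0.24\cdot0.89\,T/K\ge T/(50K)$. ∎

### 5.3 Analysis of Arbitrary Bonuses

A bonus can compensate for an underestimate, but it cannot compensate for an overestimate. We let noise from the optimal type inflate the estimate of a poor type, whose own observations carry too little weight to correct the error. For large $\lambda$, regularization bias plays the same role.

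Put

$$\epsilon=\tfrac18\min\{1/K,\,1/\sqrt T\},\qquad \mu=K\epsilon\le\tfrac18,$$

so that $\mu T=\frac18\min\{T,K\sqrt T\}$. The *heavy* type has feature $e_1$ and reward $\eta$. The *light* type has feature $\epsilon y$ and reward $1$. The remaining parameters are:

| Case | $y$ | $\theta^*$ | $\eta$ |
|---|---|---|---|
| $\lambda\le K$ | $e_1$ | $e_1$ | $3\mu$ |
| $\lambda>K$ | $e_1+e_2$ | $(e_1-e_2)/2$ | $\mu/16$ |

In this subsection, $Y_k$ and $Z_k$ refer to the heavy type.

**Lemma 3.** *If $Z_k\ge(2\eta/\mu)(\lambda+Kk)$ for some $k\ge1$, then at most $k$ heavy epochs start by round $T$.*

**Proof.** Suppose $k$ heavy epochs and $j\le T$ light epochs have been completed. Put $A^\circ=\lambda I+Kk\,e_1e_1^\top$. Then

$$A=A^\circ+Kj\epsilon^2yy^\top,\qquad b=Z_ke_1+W\epsilon y,$$

where $W\ge0$ counts the light purchases. In both cases $y^\top(A^\circ)^{-1}y\le2/K$, so $Kj\epsilon^2y^\top(A^\circ)^{-1}y\le1/32$. Dropping the nonnegative contribution of $W$ and using the Sherman–Morrison formula, the light index $u$ satisfies

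$$Ku\ \ge\ \mu Z_k\,y^\top A^{-1}e_1\ \ge\ \frac{32}{33}\cdot\frac{\mu Z_k}{\lambda+Kk}\ \ge\ \frac{64}{33}\eta\ >\ \frac{\eta}{1-\eta}.$$

The last step uses $\eta\le3/8$. So the light score exceeds $\eta$, while the heavy score is below $\eta$. The next epoch is light. ∎

**Proof of Theorem 2.** First let $\lambda\le K$. The heavy type earns $\eta K/(1+K)\ge3\mu/2$ per round, and the light type earns less than $\mu$. With $p=(1+1/K)^{-12K}\in[e^{-12},1/2]$, we have

$$\mathbb P(12K\le Y_1<24K)=p-p^2\ge e^{-12}/2 .$$

On this event Lemma 3 applies with $k=1$, so at most $24K\le T/2$ rounds are heavy. The regret is $\Omega(\mu T)$.

Now let $\lambda>K$. The light type earns nothing, and the heavy type earns at least $\eta/3=\mu/48$. By Lemma 2(a), with probability at least $1/6$ we have $Z_k>Kk/4$ for all $k\geq 1$. On this event Lemma 3 applies with $k_0=\lceil\lambda/K\rceil$, so at most $k_0+Z_{k_0}$ rounds are heavy. Moreover,

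$$\mathbb E(k_0+Z_{k_0})=k_0(1+K/2)\le3\lambda\le T/16 .$$

The expected number of light rounds is therefore at least $T/6-T/16$, and the regret is again $\Omega(\mu T)$. ∎

The proof applies even to a policy that knows $\theta^*$.

### 5.4 Analysis of Arbitrary Radii

An adaptive rule can use different radii on different instances, so one construction must defeat large and small radii together. It has three parts. *Decoys* take every epoch in which the radius is large. A suboptimal *incumbent* keeps a steady index. The optimum is among the *challengers*, and a small radius does not explore them enough.

Fix an integer $1\le n\le d-2$ and a number $\bar a\in[\sqrt K/20,\sqrt{dK}]$. Redefine $\eta$ and $\mu$ by

$$\tau=\frac{\bar a}{26}\sqrt{\frac{nK^3}{T}},\qquad \eta=\frac{\tau}{1+\tau},\qquad \mu=\frac{\tau}{1+8/K}.$$

Since $T\ge9d^3K^4$, we have $\tau\le\bar a/(78d\sqrt K)$. Therefore

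$$\tau\le\frac1{78\sqrt d},\qquad 8\tau\le\bar a^2. \tag{5}$$

| Type | Feature | Reward | Utility |
|---|---|---|---|
| decoy $j=1,\dots,n$ | $e_j$ | $1$ | $\mu/K$ |
| incumbent | $e_{n+1}$ | $\eta$ | $0.14$ |
| challengers | norm $1/5$, on the remaining coordinates | $\eta$ | largest is $0.15$ |

The challengers are specified later. Their part of $\theta^*$ will have squared norm at most $5/8$, so $\|\theta^*\|^2\le d\tau^2+0.14^2+5/8<1$. The matrix $A_l$ is block diagonal, and (4) applies to the decoys and the incumbent.

A decoy earns no more than the incumbent, because the reciprocals of their expected rewards are

$$1+\frac1\tau+\frac8{K\tau}\qquad\text{and}\qquad 1+\frac1\tau+\frac{1+\tau}{0.14K\tau}.$$

So unless a challenger of utility above $0.14$ is offered, a round loses at least

$$\frac{0.01K\eta}{(1+0.14K)(1+0.15K)}\ge\frac{\tau}{150K}. \tag{6}$$

Let $\mathcal G$ be the event that both of the following hold.

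- **(G1)** The incumbent has $Z_k>0.133Kk$ for all $k\ge1$.
- **(G2)** At least $n/2$ decoys have $Z_k>(1-1/K)\mu k-2K$ for all $k\ge0$.

By Lemma 2(a), (G1) has probability at least $0.007/1.14$. By Lemma 2(b), each decoy violates its condition with probability at most $e^{-3}<1/16$. Markov's inequality then gives (G2) with probability at least $7/8$. By independence, $\mathbb P(\mathcal G)\ge1/200$.

The next lemma is the main step. It holds for every sequence of positive radii.

**Lemma 4.** *On $\mathcal G$, suppose an epoch $l$ that starts by round $T$ offers a challenger. Then that challenger's index exceeds $1/8$, and*
$$a_l\le\bar a,\qquad \lambda\le4\bar a^2 .$$

**Proof.** *The index is large.* The challengers and the incumbent have the same reward, so an offered challenger has an index at least as large as the incumbent's. Let $l_0$ be the first challenger epoch, and suppose the incumbent has had $k$ epochs before it. Every challenger then has index $a_{l_0}/(5\sqrt\lambda)$, while the incumbent's index is at least $a_{l_0}/\sqrt{\lambda+Kk}$. Hence $Kk\ge24\lambda$.

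From then on, (4) and (G1) keep the incumbent's estimate above $\frac{24}{25}\cdot0.133>1/8$. This proves the first claim. Applied to $l_0$, it also gives $a_{l_0}^2\ge\lambda/4$.

*The radius is small.* Suppose a challenger is offered with a radius $a$ such that $a^2\ge\lambda/4$ and $a>\bar a$. We derive a contradiction.

Some decoy satisfying the condition in (G2) has had only $k\le2T/n$ epochs. Put $w=k+\lambda/K$. This decoy's score is at most the challenger's, which is below $\eta=\tau/(1+\tau)$. By (4),

$$\frac{Z_k}{w}+a\sqrt{\frac Kw}<\tau. \tag{7}$$

Let $L=a\sqrt{Kw}$. Dropping $Z_k$ from (7) gives $L>a^2K/\tau$. Multiplying (7) by $w$, and using (G2) and $\tau-\mu=8\mu/K$, gives

$$L<\tau w-Z_k\le\frac{\tau\lambda}{K}+2K+\frac{9\tau k}{K}.$$

By $\lambda\le4a^2$ and (5), the first two terms on the right satisfy

$$\frac{\tau\lambda}K\le\frac{4\tau a^2}{K}\le4\tau^2L\le\frac L4,\qquad 2K\le\frac{a^2K}{4\tau}\le\frac L4 .$$

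Hence $L<18\tau k/K$, and in particular $k>0$. Since $L\ge a\sqrt{Kk}$,

$$a<18\tau\sqrt{\frac{k}{K^3}}\le18\tau\sqrt{\frac{2T}{nK^3}}<\bar a,$$

a contradiction.

Applying this to $l_0$ gives $\lambda/4\le a_{l_0}^2\le\bar a^2$. Any radius above $\bar a$ therefore satisfies $a^2\ge\lambda/4$, so the contradiction excludes it in every challenger epoch. ∎

Say that the policy *misses* if challengers of utility above $0.14$ are offered in at most $T/2$ rounds. By (6),

$$\mathbb P(\text{miss}\mid\mathcal G)\ge\tfrac15\quad\Longrightarrow\quad Reg(T)=\Omega(T\tau/K)=\Omega\big(\bar a\sqrt{nKT}\big). \tag{8}$$

It remains to choose challengers that allow $\bar a$ to be large.

**Proof of Theorem 3(a).** Take $n=d-2$ and $\bar a=\sqrt K/20$. Use one challenger with feature $e_d/5$, and set $\theta_d^*=3/4$. By (2), its first count satisfies $Y_1<K/20$ with probability at least

$$1-\exp\Big(-\frac{\lceil K/20\rceil}{1+3K/20}\Big)\ge1-e^{-1/4}>\frac15,$$

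independently of $\mathcal G$. After such an epoch, (4) shows that its index is below $1/10$ for every radius at most $\bar a$. On $\mathcal G$, Lemma 4 implies that it is not offered again. It occupies at most $1+K/20\le T/2$ rounds, and (8) completes the proof. ∎

For part (b), we hide the optimum in a hypercube. Finding a good vertex takes order $d^2$ epochs. We will show that a radius $\bar a$ can keep poor vertices competitive for only $O(\bar a^2d\Lambda/K)$ epochs in expectation.

Let $m=\lfloor d/2\rfloor$ and $n=d-m-2$, with $d$ large, and draw $\omega$ uniformly from $\{\pm1\}^m$. There is one challenger for each $z\in\{\pm1\}^m$. On the last $m+1$ coordinates, its feature and the parameter are

$$x_z=\frac1{\sqrt{50}}\Big(1,\frac z{\sqrt m}\Big),\qquad \vartheta=\frac{\sqrt{50}}{20}\Big(2,\frac\omega{\sqrt m}\Big).$$

Then $\|x_z\|=1/5$, $\|\vartheta\|^2=5/8$, and

$$v_z=\frac1{20}\Big(2+\frac{\langle z,\omega\rangle}m\Big)\in[0.05,0.15].$$

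The features and rewards do not depend on $\omega$. Call $z$ *aligned* if $\langle z,\omega\rangle\ge m/4$. A challenger that is not aligned has $v_z<9/80$.

Condition on the seed and on all responses to the decoys and the incumbent. These determine $\mathcal G$ and are independent of $\omega$ and of the responses to challengers.

Put $M=\lfloor m^2/1024\rfloor$. Let $z_t$ and $Y^{(t)}$ be the type and the count of the $t$-th challenger epoch, for $t\le M$. We let the last epoch run to completion. If fewer than $M$ challenger epochs start by round $T$, we append fictitious epochs of a fixed challenger. Now $z_t$ is a deterministic function of the earlier counts. Given those counts and $\omega$, the count $Y^{(t)}$ is geometric with mean $Kv_{z_t}$.

**Lemma 5.** *If $m$ exceeds an absolute constant, the probability that some $z_t$ with $t\le M$ is aligned is at most $1/4$.*

Let $B_t$ and $\vartheta_t$ be the challenger blocks of the Gram matrix and the ridge estimate after $t$ challenger epochs.

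**Lemma 6.** *Let $J$ count the $t\le M$ for which*
$$\vartheta_{t-1}^\top x_{z_t}+\bar a\|x_{z_t}\|_{B_{t-1}^{-1}}\ge v_{z_t}+\tfrac1{80}.$$
*If $\bar a^2\ge\max\{K,\lambda/4\}$, then $\mathbb EJ=O(\bar a^2m\Lambda/K)$.*

The proofs are in Appendices A.2 and A.3.

**Proof of Theorem 3(b).** Let $\kappa>0$ be a sufficiently small absolute constant. If $\kappa\lfloor d/2\rfloor<\Lambda$, then $d=O(\Lambda)$ and part (a) already gives the claim. Otherwise $m\ge1/\kappa$ is large and $n\ge d/4$. Use the hypercube with

$$\bar a^2=\kappa Km/\Lambda\in[K,dK].$$

Work on $\mathcal G$. If $\lambda>4\bar a^2$, Lemma 4 shows that no challenger is offered, so the policy misses.

Otherwise Lemma 6 gives $\mathbb EJ=O(\kappa m^2)\le M/4$. By Markov's inequality and Lemma 5, with probability at least $1/2$ we have $J<M$ and no $z_t$ is aligned. On that event, every real challenger epoch among the first $M$ has utility below $9/80$. By Lemma 4 it also has index above $10/80$ and radius at most $\bar a$, so it is counted by $J$. Hence there are fewer than $M$ real challenger epochs in all. None is aligned, so the policy misses.

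By (8), the regret averaged over $\omega$ is

$$\Omega\big(\bar a\sqrt{nKT}\big)=\Omega\big(dK\sqrt{T/\Lambda}\big).$$

Some $\omega$ gives at least this average. ∎

### 5.5 Upper Bound of Regret

Treating a whole epoch as one martingale increment costs a factor $\sqrt K$ in the radius. We recover that factor when summing the widths.

Since $Reg(T)\le T$, we may assume $T\ge4$ and $dK\le\sqrt T$. Put $a=\sqrt2+\sqrt K\alpha$, and run the policy for $T$ complete epochs, which cover the first $T$ rounds. By the AM–GM inequality,

$$\log\det A_T\le d\log(1+KT/d)\le2d\log(1+T/d). \tag{9}$$

**Lemma 7.** *With probability at least $1-(K+1)/T$, every epoch $l\le T$ satisfies*
$$0\le u_i-v_i\le2a\sigma_{i,l-1}\quad\text{for all }i. \tag{10}$$

The proof is in Appendix A.4.

**Proof of Theorem 4.** Whether (10) holds is determined before epoch $l$ begins. Suppose it holds, and put $\rho=R(S_l,u)$.

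We first use the monotonicity argument of Agrawal et al. [2019]. By (1), every item of positive utility in an optimal set has $r_i\ge R^*$. Raising these utilities to $u_i$ and applying (1) again shows that $\rho\ge R^*$. Likewise, every $i\in S_l$ with $u_i>0$ has $r_i\ge\rho$. Items with $u_i=0$ have $v_i=0$.

The epoch has mean length $1+\sum_{i\in S_l}v_i$. By (1), its expected regret is at most

$$\rho-\sum_{i\in S_l}(r_i-\rho)v_i=\sum_{i\in S_l}(r_i-\rho)(u_i-v_i).$$

The left side is at most $1$. The right side is at most $2a\sqrt{Kq_l}$, where $q_l=\sum_{i\in S_l}\sigma_{i,l-1}^2$. So the epoch costs at most $2a\sqrt{K\min\{1,q_l\}}$.

Since $\det A_l\ge(1+q_l)\det A_{l-1}$, we have $\sum_{l\le T}\min\{1,q_l\}\le2\log\det A_T$. The failure event of Lemma 7 contributes at most $K+1$. By Cauchy–Schwarz and (9),

$$Reg(T)\le K+1+4a\sqrt{dKT\log(1+T/d)}=O\big(dK\sqrt T\log^2T\big).\qquad∎$$

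## 6 Conclusion

The regret bound stated for LUMB fails at the published radius and holds once the radius is enlarged by a factor $\sqrt K$. At long horizons, no adaptive choice of the radius improves it beyond logarithms, and no exploration bonus removes its factor $K$. An improvement must leave the classes of Section 4, for example by reweighting the regression. Our lower bounds concern these classes and are not minimax bounds over all policies.

Three questions remain. The instance of Theorem 3(b) has exponentially many items, and we do not know whether polynomially many suffice. The best radius policy at shorter horizons is undetermined. For bonus policies, we have settled the dependence on $K$ and $T$, but not the dependence on $d$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
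- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.
- A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- X. Chen, Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.
- X. Chen, Y. Wang, Y. Zhou. Dynamic assortment optimization with changing contextual information. *JMLR*, 2020.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- J. Kirschner, A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
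- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- J. Lee, M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*, 2024.
- M. Ou, N. Li, S. Zhu, R. Jin. Multinomial logit bandit with linear utility functions. *IJCAI*, 2018. arXiv:1805.02971.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.
- Y. Zhang, Y. Han, H. Shan, J. Blanchet, Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

## A Proof of Lemmas

### A.1 Proof of Lemmas 1 and 2

*Lemma 1.* Let $\rho=\max_SR(S,u)$. By (1), the maximizers are exactly the sets maximizing $\sum_{i\in S}(r_i-\rho)u_i$, and that maximum equals $\rho$.

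If $\rho>0$, the largest summand is positive, and the items attaining it form a union of types. The maximizers are the $K$-subsets of this union, and the lexicographically first is a single type. If $\rho=0$, every set is a maximizer and the first type is chosen. In both cases the offered type has score $\rho$. ∎

*Lemma 2(a).* Let $F_t$ count the rounds without a purchase among the first $t$ offers of the type. The sample means $F_t/t$ form a nonnegative reverse martingale with mean $1/(1+V)$. Doob's maximal inequality gives

$$\mathbb P\Big(\frac{F_t}t\ge\frac1{1+q}\text{ for some }t\Big)\le\frac{1+q}{1+V}.$$

Outside this event, take $t=k+Z_k$. Then $F_t=k$, and so $Z_k>qk$.

*Lemma 2(b).* Put $s=2\delta/(1+2V)$. We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\mathbb EY_1^2=V(1+2V)$. Hence

$$\mathbb E\,e^{s((1-\delta)V-Y_1)}\le\exp\big(-s\delta V+s^2V(1+2V)/2\big)=1.$$

So $\exp\{s((1-\delta)Vk-Z_k)\}$ is a nonnegative supermartingale starting at one. Ville's inequality bounds the probability by $e^{-sD}$. ∎

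### A.2 Proof of Lemma 5

By $\log x\le x-1$, the relative entropy between geometric laws with means $V$ and $V'$ satisfies

$$\log\frac{1+V'}{1+V}+V\log\frac{V(1+V')}{V'(1+V)}\le\frac{(V-V')^2}{V'(1+V)}\le\frac{(V-V')^2}{VV'}.$$

All challenger means are at least $K/20$, and flipping one coordinate of $\omega$ changes each mean by $K/(10m)$. One epoch therefore contributes at most $4/m^2$, whatever the value of $K$.

Let $H=(Y^{(1)},\dots,Y^{(M)})$. By the chain rule, the laws of $H$ under two neighboring values of $\omega$ have relative entropy at most $4M/m^2$. Independence of the coordinates and convexity of relative entropy give

$$I(\omega;H)\le\sum_{j=1}^mI(\omega_j;H\mid\omega_{-j})\le\frac{4M}m\le\frac m{256}.$$

Let $p$ be the probability that some $z_t$ is aligned. Under the product of the marginal laws of $\omega$ and $H$, Hoeffding's inequality bounds the probability of this event by $Me^{-m/32}$. Applying the data-processing inequality to its indicator, as in Fano's inequality, gives

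$$p\,\big(m/32-\log M\big)\le m/256+\log2 .$$

Since $M\le m^2$, this yields $p\le1/4$ for large $m$. ∎

### A.3 Proof of Lemma 6

We use the standard recursion for online ridge regression [Azoury and Warmuth, 2001; Dani et al., 2008]. Fix $\omega$, and write $x_t=x_{z_t}$ and $v_t=v_{z_t}$. Define

$$h_t=K\|x_t\|^2_{B_{t-1}^{-1}},\qquad g_t=\sqrt K(\vartheta_{t-1}-\vartheta)^\top x_t,\qquad \xi_t=\frac{Y^{(t)}-Kv_t}{\sqrt K}.$$

Given the past, $\xi_t$ has mean zero and variance $v_t(1+Kv_t)\le K$. Since $\det B_t=(1+h_t)\det B_{t-1}$,

$$\sum_{t\le M}\frac{h_t}{1+h_t}\le\log\det\frac{B_M}\lambda\le(m+1)\log\Big(1+\frac{KM}{(m+1)\lambda}\Big)\le2m\Lambda. \tag{11}$$

Let $\Phi_t=\|\vartheta_t-\vartheta\|_{B_t}^2$, so that $\Phi_0\le\lambda$. The ridge update reads

$$B_t(\vartheta_t-\vartheta)=B_{t-1}(\vartheta_{t-1}-\vartheta)+\xi_t\sqrt K\,x_t .$$

The Sherman–Morrison formula then gives

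$$\Phi_t-\Phi_{t-1}=\frac{-g_t^2+2g_t\xi_t+h_t\xi_t^2}{1+h_t}.$$

Sum over $t$ and take expectations. Using $\Phi_M\ge0$ and (11),

$$\mathbb E\sum_{t\le M}\frac{g_t^2}{1+h_t}\le\lambda+2Km\Lambda. \tag{12}$$

If $t$ is counted by $J$, then $g_t+\bar a\sqrt{h_t}\ge\sqrt K/80$, so $K/6400\le2g_t^2+2\bar a^2h_t$. Add the inequality $Kh_t/6400\le\bar a^2h_t$ and divide by $1+h_t$ to get

$$\frac K{6400}\le\frac{2g_t^2+3\bar a^2h_t}{1+h_t}.$$

By (11), (12) and $\bar a^2\ge\max\{K,\lambda/4\}$,

$$\frac{K\,\mathbb EJ}{6400}\le2\lambda+4Km\Lambda+6\bar a^2m\Lambda\le18\,\bar a^2m\Lambda.\qquad∎$$

### A.4 Proof of Lemma 7

We truncate the counts, in the spirit of Ou et al. [2018], and apply the mixture argument of Abbasi-Yadkori et al. [2011] to whole epochs.

Put $\tilde v_{i,l}=\min\{\hat v_{i,l},\beta\}$. Since $v_i\le1$, equation (2) gives $\mathbb P(\hat v_{i,l}>y)\le2^{-y}$ for all $y\ge0$, conditionally on the past. So the probability that any count in $T$ epochs is truncated is at most $K/T$. Also, $\tilde v_{i,l}$ has conditional mean $v_i-\epsilon_i$, where $0\le\epsilon_i\le2T^{-2}$. Define the martingale

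$$s_l=\sum_{l'\le l}\sum_{i\in S_{l'}}(\tilde v_{i,l'}-v_i+\epsilon_i)\,x_i .$$

Fix $w\in\mathbb R^d$. Given the past, the increment $w^\top(s_l-s_{l-1})$ lies in an interval of length

$$\beta\sum_{i\in S_l}|w^\top x_i|\le\beta\sqrt{K\,w^\top(A_l-A_{l-1})w}.$$

This holds regardless of the dependence within the epoch. Put $\gamma=\beta\sqrt K/2$. By Hoeffding's lemma,

$$\exp\big(w^\top s_l/\gamma-\tfrac12w^\top(A_l-I)w\big)$$

is a supermartingale. Averaging over $w\sim\mathcal N(0,I)$ gives the supermartingale

$$(\det A_l)^{-1/2}\exp\big(\|s_l\|^2_{A_l^{-1}}/(2\gamma^2)\big).$$

By Ville's inequality, (9) and (3), with probability at least $1-1/T$ we have, for all $l\le T$,

$$\|s_l\|_{A_l^{-1}}^2\le\gamma^2(\log\det A_l+2\log T)\le K\alpha^2 .$$

When no count is truncated,

$$A_l(\theta_l-\theta^*)=s_l-\Big(\theta^*+\sum_{l'\le l}\sum_{i\in S_{l'}}\epsilon_ix_i\Big).$$

By Cauchy–Schwarz, the bracket has $A_l^{-1}$-norm at most $\sqrt{\|\theta^*\|^2+4K/T^3}\le\sqrt2$. Hence $\|\theta_l-\theta^*\|_{A_l}\le a$ for all $l\le T$. It follows that $|\theta_l^\top x_i-v_i|\le a\sigma_{i,l}$ for every item, which gives (10). ∎
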